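# Antithetic orderings for stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent is usually run in epochs, and its speed depends on the order in which the examples are visited. With $n$ examples and $K$ epochs, the best worst-case error that any ordering can give on strongly convex problems is of order $1/(nK)^2$. The methods known to attain it choose the order from observed gradients. We show that, if the objective has a Lipschitz Hessian, the same rate is attained up to logarithms by an ordering that never looks at the data. The number of epochs required is polylogarithmic in $n$, and the bounds do not depend on the dimension. The ordering comes from a new antithetic coupling of permutations, of which reversal is the first-order case. As a consequence, the acceleration obtained by reversing every second epoch, previously proved for quadratics, holds for all such objectives. This answers a question of Rajput, Lee and Papailiopoulos. Matching lower bounds and a guarantee for nonconvex objectives are also given.

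## 1 Motivation

The order of the training data is one of the few choices in stochastic gradient descent (SGD) that costs no gradient evaluations, so it is natural to ask how much it can achieve on its own. In the standard model for this question, the step size is constant, each of $K$ epochs visits each of $n$ examples once, and the last iterate is returned.

Random reshuffling draws an independent permutation for every epoch. On smooth strongly convex problems its error is $\tilde\Theta(1/(nK^2))$ [15, 17]. On quadratics it is $\tilde\Theta(1/(nK)^2+1/(nK^3))$ [17, 19]; see [9, 11] for analyses of non-quadratic objectives under further regularity. No ordering can beat $1/(nK)^2$ in the worst case [2]. The GraB algorithm attains this rate by balancing the gradients seen in the previous epoch [13].

Rajput, Lee and Papailiopoulos [18] showed that an ordering can improve on random reshuffling without seeing any gradients. Their FlipFlop scheme follows each permutation by its reversal, and on quadratics it has error $\tilde O(1/(nK)^2+1/(nK^5))$. They left open whether the improvement extends to strongly convex or Polyak–Łojasiewicz objectives with Lipschitz Hessians. A second question remains even for quadratics. Their bound is optimal only when $K\gtrsim n^{1/3}$, whereas $K$ is typically far smaller. Is gradient information needed to reach the optimal rate with fewer epochs?

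We answer both questions. (i) We construct an ordering, independent of the data, with error $\tilde O(1/(nK)^2)$ once $K$ is polylogarithmic in $n$. A lower bound for all orderings shows that this is optimal, including the dependence on the condition number. On nonconvex objectives the same ordering gives squared gradient norm $\tilde O(1/K+(nK)^{-2/3})$. This is the rate of GraB, while the standard bound for random reshuffling is $O(1/K+(nK^2)^{-1/3})$ [14]. (ii) We prove the FlipFlop rate for objectives with a Lipschitz Hessian, without convexity of the components, and show that both of its terms are necessary. (iii) We extend the two other variants of FlipFlop in [18] as well. For a fixed permutation we improve their $1/K^3$ term to $1/K^4$, even on quadratics.

Reversal has also been analysed in combination with other changes to the algorithm. Chae, Yun and Kim [3] obtain $\tilde O(1/(nK^4))$ by adding extragradient steps and anchoring. Shaw and Whalley [20] add momentum, and Nguyen, Phan and Kalagnanam [16] average the outputs of a forward and a reversed epoch. De Sa et al. [4] study alternating orders for linear problems. Here the SGD update is unchanged.

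## 2 Definitions

In this section we fix the class of objectives and the class of orderings. Throughout, $C$ and $c$ denote positive absolute constants whose values may change from line to line. The notation $\tilde O$ hides logarithms and all parameters other than $n$ and $K$. For a random vector $X$ we write $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$.

### 2.1 Objectives and assumptions

Let $F=\frac1n\sum_{i=1}^n f_i$ on $\mathbb R^d$, with $n\ge2$ and $F^*=\inf F>-\infty$. We assume the following, with $\sigma>0$ and $\rho,B\ge0$.

- **(A1)** Each $\nabla f_i$ is $L$-Lipschitz.
- **(A2)** $F$ is twice differentiable and $\nabla^2F$ is $\rho$-Lipschitz in operator norm.
- **(A3)** $\|\nabla f_i(x)-\nabla F(x)\|\le\sigma+B\|\nabla F(x)\|$ for all $i$ and $x$.

The components need not be convex or twice differentiable. We say that $F$ is *$\mu$-PL* if $\|\nabla F\|^2\ge2\mu(F-F^*)$, where $0<\mu\le L$, and we put $\kappa=L/\mu$. If $F$ is $\mu$-strongly convex with minimiser $x^*$, then it is $\mu$-PL. In that case (A3) follows from (A1), with any $\sigma\ge\max_i\|\nabla f_i(x^*)\|$ and $B=2\kappa$.

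### 2.2 Orderings for SGD

The algorithm is
$$x_t=x_{t-1}-\eta\nabla f_{i_t}(x_{t-1}),\qquad t=1,\dots,nK,$$
where each *epoch* $(i_{(k-1)n+1},\dots,i_{kn})$ is a permutation of $[n]$. We write $\Delta=F(x_0)-F^*$.

**Definition 1 (Exchangeable blocks).** A *block* is a random sequence of $m$ consecutive epochs. It is *exchangeable* if its law is invariant under relabelling of the examples.

Each epoch of an exchangeable block is a uniform permutation, but the epochs may be strongly dependent. Two examples are the following.

1. *Random reshuffling* uses independent blocks with $m=1$.
2. *FlipFlop* [18] uses independent blocks with $m=2$, in which the second epoch reverses the first. Lomeli et al. [12] use this pair as an antithetic sample of permutations. We need the two properties that they note: the reversal is again uniform, and it inverts every pair of items.

For a block of $m$ epochs we set
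$$T=mn,\qquad \gamma=\eta T,\qquad \theta=\gamma L,\qquad \bar\theta=\eta L(mn+B\sqrt n)\ \ge\theta .$$

## 3 Blocks of dependent epochs

We now show that the dependence between epochs matters only through one linear statistic. Fix a starting point $x$ and put
$$G=\nabla F(x),\quad g=\|G\|,\quad H=\nabla^2F(x),\quad M=I-\eta H,\quad \xi_i=\nabla f_i(x)-G .$$
Then $\sum_i\xi_i=0$ and $\|\xi_i\|\le s:=\sigma+Bg$. Let $z_t$ be the displacement from $x$ after $t$ steps.

**Proposition 1.** *If the block is exchangeable and $\bar\theta\le1/2$, then*
$$z_T=-\gamma G+\ell+\zeta,\qquad \ell=-\eta\sum_{t=1}^TM^{T-t}\xi_{i_t},$$
*where $\mathbb E\ell=0$ and*
$$\|\zeta\|_{\rm rms}\le C\gamma\big(\bar\theta g+L\sigma\eta+\rho\sigma^2n\eta^2\big).$$

The proof follows two lemmas. By exchangeability we may write $i_t=\pi(a_t)$, where $(a_t)$ is a block and $\pi$ is an independent uniform permutation. In this section we condition on $(a_t)$. All bounds are uniform in it.

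The first lemma says that the trajectory is short and is insensitive to exchanging two examples. Such exchanges were used to analyse random reshuffling in [15].

**Lemma 1.** *Let $\theta\le1/2$ and $0\le t\le T$.*

*(a) $\|z_t\|\le2\gamma g+\eta\sqrt n\,sZ_t$, where $0\le Z_t\le2\sqrt n$ and $\mathbb EZ_t^4\le48$.*

*(b) Composing $\pi$ with a transposition changes $z_t$ by at most $12\eta s+8\gamma g/n$.*

*Proof.* Let $S_t=\sum_{u\le t}\xi_{i_u}$. Then
$$z_t=-\eta tG-\eta S_t-\eta\sum_{u\le t}\big[\nabla f_{i_u}(x+z_{u-1})-\nabla f_{i_u}(x)\big].\tag{1}$$
Let $\bar z$ and $\bar S$ be the averages of $\|z_u\|$ and $\|S_u\|$ over $0\le u<T$. By (1), $\|z_t\|\le\gamma g+\eta\|S_t\|+\theta\bar z$. Averaging gives $\theta\bar z\le(1-\theta)\bar z\le\gamma g+\eta\bar S$. Thus the inequality in (a) holds with $Z_t=(\|S_t\|+\bar S)/(\sqrt n\,s)$.

Completed epochs contribute zero to $S_t$. Hence $S_t$ is a sum of at most $n$ of the $\xi_i$, sampled without replacement, and $Z_t\le2\sqrt n$. Hoeffding [10, Theorem 4] showed that the expectation of a convex function of a real sample sum does not decrease when we sample with replacement instead. Apply this to $\langle w,S_t\rangle^4$ and average over a standard Gaussian vector $w$. The same comparison then holds for $\|S_t\|^4$. Expanding the fourth moment of an independent sum gives $\mathbb E\|S_t\|^4\le3n^2s^4$, and Minkowski's inequality gives $\mathbb EZ_t^4\le48$.

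For (b), let $\delta$ be the largest distance between the two trajectories. Their sums $S_t$ differ by at most $2s$. They use different components at $2m$ steps, and at each of these the bracket in (1) has norm at most $L(2\gamma g+2\eta ns)$ in both runs. Therefore
$$\delta\le2\eta s+8m\eta L(\gamma g+\eta ns)+\theta\delta .$$
The claim follows from $m\eta L=\theta/n$ and $\theta\le1/2$. ∎

The second lemma turns this stability into cancellation. It is an analogue for permutations of the second-moment bound of Feldman and Vondrák [6] for uniformly stable algorithms.

**Lemma 2.** *Let $\Phi_a(i,\pi)\in\mathbb R^d$ be given for $a,i\in[n]$ and all permutations $\pi$, and put $\varphi_a(\pi)=\Phi_a(\pi(a),\pi)$. Suppose that*

- *$\sum_i\Phi_a(i,\pi)=0$ for all $a$ and $\pi$;*
- *$\|\Phi_a(i,\pi)-\Phi_a(i,\pi\tau)\|\le\beta$ for all $a,i,\pi$ and all transpositions $\tau$;*
- *$\|\varphi_a\|_{\rm rms}\le A$ for all $a$, when $\pi$ is uniform.*

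*Then $\|\sum_a\varphi_a\|_{\rm rms}\le2n\beta+4\sqrt n\,A$.*

*Proof.* Let $\tau_{ab}$ exchange $a$ and $b$, with $\tau_{aa}$ the identity. Define $D_{ab}\varphi(\pi)=\varphi(\pi)-\varphi(\pi\tau_{ab})$. Since $\varphi_a(\pi\tau_{ab})=\Phi_a(\pi(b),\pi\tau_{ab})$, the first two hypotheses give $\|\frac1n\sum_b\varphi_a(\pi\tau_{ab})\|\le\beta$. Hence $\sum_a\varphi_a$ is within $n\beta$ of
$$V=\frac1n\sum_{a,b}D_{ab}\varphi_a .$$

Each $D_{ab}$ is self-adjoint under the uniform law, and $D_{ab}^2=2D_{ab}$. If $\{a,b\}$ and $\{a',b'\}$ are disjoint, the two operators commute, so
$$\mathbb E\langle D_{ab}\varphi_a,D_{a'b'}\varphi_{a'}\rangle=\tfrac14\,\mathbb E\langle D_{ab}D_{a'b'}\varphi_a,\;D_{a'b'}D_{ab}\varphi_{a'}\rangle\le\beta^2 .$$
For the inequality, $\tau_{a'b'}$ fixes $a$, so $\|D_{a'b'}\varphi_a\|\le\beta$ pointwise, and likewise $\|D_{ab}\varphi_{a'}\|\le\beta$. There are at most $4n^3$ other quadruples $(a,b,a',b')$, and each contributes at most $4A^2$. Thus $\mathbb E\|V\|^2\le n^2\beta^2+16nA^2$. ∎

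*Proof of Proposition 1.* Put
$$R(z)=\nabla F(x+z)-G-Hz,\qquad e_i(z)=\nabla f_i(x+z)-\nabla F(x+z)-\xi_i .$$
Unrolling the update gives
$$z_T=-\eta\sum_{t=1}^TM^{T-t}\big[G+\xi_{i_t}+R(z_{t-1})+e_{i_t}(z_{t-1})\big].$$
For $j\le T$ we have $\|M^j-I\|\le e^\theta-1\le2\theta$, and so $\|M^j\|\le2$. The terms in $G$ therefore sum to $-\gamma G$, up to an error of norm at most $2\theta\gamma g$. The terms in $\xi$ form $\ell$, which has mean zero because each $i_t$ is uniform.

Next, $\|R(z)\|\le\min(2L\|z\|,\rho\|z\|^2/2)$. If $\|z\|\le p+q$ with $p,q\ge0$, then considering which of the two is larger gives $\|R(z)\|\le4Lp+2\rho q^2$. By Lemma 1(a) we may take $p=(2\gamma+\eta\sqrt nBZ_t)g$ and $q=\eta\sqrt n\,\sigma Z_t$. The terms in $R$ thus have total rms norm at most $C\gamma(\bar\theta g+\rho\sigma^2n\eta^2)$.

Finally, each $e_i$ is $2L$-Lipschitz, $e_i(0)=0$, and $\sum_ie_i=0$. Fix an epoch. For $a\in[n]$, let $t$ be the step of that epoch with $a_t=a$, and put $\Phi_a(i,\pi)=M^{T-t}e_i(z_{t-1})$. By Lemma 1, Lemma 2 applies with
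$$\beta=CL(\eta s+\gamma g/n),\qquad A=CL(\gamma g+\eta\sqrt n\,s).$$
Summing over the $m$ epochs, the terms in $e$ have total rms norm at most
$$C\eta mL(n\eta s+\sqrt n\,\gamma g)\le C\gamma(L\eta s+\theta g)\le C\gamma(L\sigma\eta+\bar\theta g).\qquad∎$$

The remainder $\zeta$ is already small enough for the optimal rate. In the next section we couple the epochs so that $\ell$ is small too.

## 4 Antithetic keys of higher order

The weight of $\xi_i$ in $\ell$ is a sum of values of a smooth function, taken at the $m$ times at which example $i$ is visited. If all examples had the same weight, $\ell$ would vanish. We therefore ask that the visiting times of all examples have nearly the same power sums.

**Definition 2 (Antithetic keys).** A random vector $(U_1,\dots,U_m)$ is an *antithetic key of order $r$* if each $U_k$ is uniform on $[0,1]$ and, almost surely,
$$\sum_{k=1}^mP(k-1+U_k)=\int_0^mP(u)\,du\tag{2}$$
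for all polynomials $P$ of degree at most $r$.

> **Algorithm 1 (One antithetic block of order $r$).**
> 1. For each example $i$, draw an independent copy $(U_1^i,\dots,U_m^i)$ of an antithetic key of order $r$.
> 2. In epoch $k=1,\dots,m$, visit the examples in increasing order of $U_k^i$.

**Remark 1.** These blocks are exchangeable and do not depend on the $f_i$. A single uniform variable is a key of order $0$ and gives random reshuffling. The classical antithetic pair $(U,1-U)$ [8] is a key of order $1$ and gives FlipFlop.

Unbiased random quadrature rules that are exact on polynomials have a long history [7, 8]. Our setting imposes two further constraints. The weights must be equal because the step size is constant, and each unit interval must contain one node because each example is used once per epoch.

**Theorem 1.** *For every $r\ge1$ there is an antithetic key of order $r$ with $m=16r^3$.*

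We generate the binary digits of the $U_k$ one level at a time. The error made by the odd coordinates at one level is cancelled by the even coordinates at the next, and conversely. Neither group corrects its own error, and this keeps the marginals exactly uniform.

Two lemmas are needed. The first is the iterated rounding of Beck and Fiala [1], in the unbiased form of Deville and Tillé [5].

**Lemma 3.** *Let $(v_k)$ be finitely many vectors in an $r$-dimensional Euclidean space, and let $y_k\in[-1,1]$. There are random signs $\varepsilon_k$ with $\mathbb E\varepsilon_k=y_k$ such that, surely, $\|\sum_k(\varepsilon_k-y_k)v_k\|\le2r\max_k\|v_k\|$.*

*Proof.* While more than $r$ coordinates of $y$ lie in $(-1,1)$, choose a nonzero $w$ supported on them with $\sum_kw_kv_k=0$. Move $y$ along $w$ or $-w$ until a new coordinate reaches $\pm1$, with probabilities that make the expected move zero. When at most $r$ such coordinates remain, round them to signs without bias. Only this last step changes $\sum_ky_kv_k$. ∎

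Let $m=16r^3$, and let $\mathcal Q$ be the space of polynomials of degree less than $r$, with the inner product of $L^2[0,m]$. For an interval $J\subset[0,m]$, define $v_J\in\mathcal Q$ by letting $\langle v_J,Q\rangle$ be the mean of $Q$ under the symmetric triangular density on $J$. Write $P_J$ for the uniform mean of $P$ on $J$, and $J^+,J^-$ for the right and left halves of $J$. The fundamental theorem of calculus gives
$$P_{J^\pm}-P_J=\pm\tfrac{|J|}4\langle v_J,P'\rangle\qquad(\deg P\le r).\tag{3}$$
By a *group* we mean either the odd or the even indices in $[m]$.

**Lemma 4.** *We have $\|v_J\|\le r/\sqrt m$. If $\mathcal A$ is a group and $J_k\subset[k-1,k]$ are intervals, then $\sum_{k\in\mathcal A}v_{J_k}\otimes v_{J_k}\succeq\frac14 I$.*

*Proof.* Let $Q\in\mathcal Q$. Expanding in Legendre polynomials and using $\sum_{j<r}(2j+1)=r^2$ gives $\|Q\|_\infty\le r\|Q\|/\sqrt m$. This proves the first claim. Together with Markov's inequality $\|Q'\|_\infty\le2r^2\|Q\|_\infty/m$, it also gives $\|Q'\|\le2r^3\|Q\|/m=\|Q\|/8$.

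Each interval $E=[2j-2,2j]$ contains exactly one $J_k$ with $k\in\mathcal A$. On $E$ we have $|Q-\langle v_{J_k},Q\rangle|\le\int_E|Q'|$, so this difference has $L^2(E)$ norm at most $2\|Q'\|_{L^2(E)}$. Hence
$$\|Q\|\le\Big(2\sum_{k\in\mathcal A}\langle v_{J_k},Q\rangle^2\Big)^{1/2}+2\|Q'\|.$$
It follows that $\sum_{k\in\mathcal A}\langle v_{J_k},Q\rangle^2\ge\frac9{32}\|Q\|^2$. ∎

*Proof of Theorem 1.* We construct nested intervals $J_{k,b}$ of length $2^{-b}$, starting from $J_{k,0}=[k-1,k]$. For each group $\mathcal A$ we also construct errors $N_b^{\mathcal A}\in\mathcal Q$ with $\|N_b^{\mathcal A}\|\le2r^2/\sqrt m$, starting from $N_0^{\mathcal A}=0$. Write $v_{k,b}=v_{J_{k,b}}$, let $\Sigma_b^{\mathcal A}=\sum_{k\in\mathcal A}v_{k,b}\otimes v_{k,b}$, and let $\mathcal A'$ denote the other group.

Given level $b$, set
$$y_{k,b+1}=-2\big\langle v_{k,b},(\Sigma_b^{\mathcal A})^{-1}N_b^{\mathcal A'}\big\rangle\qquad(k\in\mathcal A).\tag{4}$$
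Lemma 4 gives $|y_{k,b+1}|\le2\cdot\frac r{\sqrt m}\cdot4\cdot\frac{2r^2}{\sqrt m}=1$. Round these numbers to signs $\varepsilon_{k,b+1}$ by Lemma 3, using the vectors $v_{k,b}$ and fresh independent randomness for each group. Let $J_{k,b+1}$ be the half of $J_{k,b}$ selected by $\varepsilon_{k,b+1}$, and put
$$N_{b+1}^{\mathcal A}=\sum_{k\in\mathcal A}(\varepsilon_{k,b+1}-y_{k,b+1})v_{k,b}.$$
Lemmas 3 and 4 give the required bound on this error. Define $k-1+U_k$ to be the limit of $J_{k,b}$ as $b\to\infty$.

*The marginals are uniform.* Let $\mathcal G_b$ be generated by the signs of group $\mathcal A$ up to level $b$. Conditionally on all earlier levels, $N_b^{\mathcal A'}$ has mean zero and is independent of the level-$b$ signs of $\mathcal A$. Hence $\mathbb E[N_b^{\mathcal A'}\mid\mathcal G_b]=0$. Formula (4) is linear in $N_b^{\mathcal A'}$ with $\mathcal G_b$-measurable coefficients. So, for $k\in\mathcal A$,
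$$\mathbb E[\varepsilon_{k,b+1}\mid\mathcal G_b]=\mathbb E[y_{k,b+1}\mid\mathcal G_b]=0 .$$
The binary digits of each $U_k$ are therefore independent and fair.

*The rule is exact.* By (4), $\sum_{k\in\mathcal A}y_{k,b+1}v_{k,b}=-2N_b^{\mathcal A'}$. With $N_b=N_b^{\mathcal A}+N_b^{\mathcal A'}$, this gives
$$\sum_{k=1}^m\varepsilon_{k,b+1}v_{k,b}=N_{b+1}-2N_b .$$
Now sum (3) over all $k$ and over the first $b$ levels. The sum telescopes to
$$\sum_{k=1}^mP_{J_{k,b}}-\int_0^mP=2^{-b-1}\langle N_b,P'\rangle .$$
Since $N_b$ is bounded, letting $b\to\infty$ proves (2). ∎

**Remark 2.** Algorithm 1 needs only enough digits to sort the keys, which is $O(\log(nm))$ levels in expectation. Each level costs a number of arithmetic operations polynomial in $r$ per example.

### 4.1 Variance of the linear term and convergence

We next show that each additional order gains a factor $\theta^2$ in the variance of $\ell$, down to a floor caused by passing from keys to ranks.

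**Lemma 5.** *For an antithetic block of order $r\ge0$ with $\theta\le1/2$,*
$$\mathbb E\|\ell\|^2\le C\eta^2s^2\theta^2(1+n\theta^{2r}).$$

*Proof.* Fix a unit eigenvector $w$ of $H$ with eigenvalue $\lambda\in[-L,L]$, and put $\psi(u)=(1-\eta\lambda)^{n(m-u)}$. Since $|\log(1-\eta\lambda)|\le2\eta L$, we have $|\psi^{(j)}|\le e(2\theta/m)^j$ on $[0,m]$.

Let $p_k^i$ be the position of example $i$ in epoch $k$. Then
$$\langle w,\ell\rangle=-\eta\sum_iW_i\langle w,\xi_i\rangle,\qquad W_i=\sum_{k=1}^m\psi(k-1+p_k^i/n).$$
The $W_i$ are exchangeable and $\sum_i\xi_i=0$, so
$$\mathbb E\langle w,\ell\rangle^2=\tfrac12\eta^2\,\mathbb E(W_1-W_2)^2\sum_i\langle w,\xi_i\rangle^2 .\tag{5}$$

Given $U_k^i$, the variable $p_k^i-1$ is binomial with parameters $n-1$ and $U_k^i$. Thus $\mathbb E(p_k^i/n-U_k^i)^2=(n+1)/(6n^2)\le1/n$. Replacing each $p_k^i/n$ by $U_k^i$ therefore changes $W_i$ by at most $2e\theta/\sqrt n$ in rms norm.

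Let $P$ be the Taylor polynomial of $\psi$ of degree $r$ at $m/2$. Then $|(\psi-P)'|\le2e\theta^{r+1}/m$ on $[0,m]$. By (2), the sum $\sum_k\psi(k-1+U_k^i)$ lies within $2e\theta^{r+1}$ of a constant that does not depend on $i$. Hence $\|W_1-W_2\|_{\rm rms}\le4e\theta(n^{-1/2}+\theta^r)$. Summing (5) over an orthonormal eigenbasis finishes the proof. ∎

**Lemma 6.** *There is an absolute constant $c_0\in(0,1/2]$ such that, if $\bar\theta\le c_0$, an antithetic block of order $r$ satisfies*
$$\mathbb EF(x+z_T)\le F(x)-\tfrac\gamma2\|\nabla F(x)\|^2+C\gamma\Gamma,$$
*where*
$$\Gamma=L^2\sigma^2\eta^2(1+n\theta^{2r+1})+\rho^2\sigma^4n^2\eta^4 .$$

*Proof.* By smoothness, Proposition 1 and $\mathbb E\ell=0$,
$$\mathbb EF(x+z_T)\le F(x)-\gamma g^2+g\|\zeta\|_{\rm rms}+\tfrac{3L}2\big(\gamma^2g^2+\mathbb E\|\ell\|^2+\mathbb E\|\zeta\|^2\big).$$
Proposition 1 gives $\|\zeta\|_{\rm rms}\le C\gamma(\bar\theta g+\sqrt\Gamma)$. By Young's inequality, the two terms in $\zeta$ total at most $\gamma(\frac14+C\bar\theta)g^2+C\gamma\Gamma$.

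Lemma 5, together with $s^2\le2\sigma^2+2B^2g^2$ and $nL^2\eta^2B^2\le\bar\theta^2$, gives
$$L\,\mathbb E\|\ell\|^2\le C\gamma L^2\eta^2s^2(1+n\theta^{2r+1})\le C\gamma(\Gamma+\bar\theta^2g^2).$$
Finally, $L\gamma^2g^2=\theta\gamma g^2$. The claim follows for small enough $c_0$. ∎

We can now state the main result. Put $\Lambda=2\log(nK)$.

**Theorem 2.** *Assume (A1)–(A3). Let $K$ be a multiple of $m$, and run SGD with independent antithetic blocks of order $r$.*

*(a) Suppose that $F$ is $\mu$-PL and $K\ge\kappa\Lambda(m+B/\sqrt n)/c_0$. With $\eta=\Lambda/(\mu nK)$,*
$$\mathbb EF(x_{nK})-F^*\le\frac{\Delta}{n^2K^2}+\frac{CL^2\sigma^2\Lambda^2}{\mu^3n^2K^2}\Big[1+n\Big(\frac{\kappa m\Lambda}K\Big)^{2r+1}\Big]+\frac{C\rho^2\sigma^4\Lambda^4}{\mu^5n^2K^4}.$$

*(b) Without the PL condition, suppose that $r\ge\frac12\log_2n$. For a suitable constant step size,*
$$\frac mK\sum_{j<K/m}\mathbb E\|\nabla F(x_{jT})\|^2\le C\Big[\frac{L\Delta(m+B/\sqrt n)}K+\Big(\frac{L\sigma\Delta}{nK}\Big)^{2/3}+\Big(\frac{\rho\sigma^2\Delta^2}{nK^2}\Big)^{2/5}\Big].$$

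*Proof.* Each block is independent of its starting point, so Lemma 6 applies conditionally on the past.

In (a), the condition on $K$ says that $\bar\theta\le c_0$. By the PL inequality, each block multiplies the expected gap by at most $1-\gamma\mu$ and adds at most $C\gamma\Gamma$. The final gap is thus at most $e^{-\Lambda}\Delta+C\Gamma/\mu$. It remains to substitute $\eta$ and $\theta=\kappa m\Lambda/K$.

In (b), $n\theta^{2r+1}\le1$ whenever $\bar\theta\le c_0$. Telescoping Lemma 6 bounds the left side by
$$\frac{2\Delta}{\eta nK}+C\big(L^2\sigma^2\eta^2+\rho^2\sigma^4n^2\eta^4\big).$$
Take $\eta$ to be the smallest of $c_0/(L(mn+B\sqrt n))$, $(\Delta/(L^2\sigma^2nK))^{1/3}$ and $(\Delta/(\rho^2\sigma^4n^3K))^{1/5}$. ∎

**Corollary 1.** *Under the hypotheses of Theorem 2(a), FlipFlop has expected error $\tilde O\big(1/(nK)^2+1/(nK^5)\big)$.*

*Proof.* Take $r=1$ and $m=2$, as in Remark 1. ∎

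**Corollary 2.** *Take $r=\lceil\frac12\log_2n\rceil$ and $m=16r^3=O(\log^3n)$. Then the bound in Theorem 2(a) is $\tilde O(1/(nK)^2)$, and the bound in Theorem 2(b) is $\tilde O(1/K+(nK)^{-2/3})$.*

*Proof.* The square bracket in (a) is at most $2$, because $\kappa m\Lambda/K\le1/2$. In (b), the quantity $(nK^2)^{-2/5}$ is a weighted geometric mean of $1/K$ and $(nK)^{-2/3}$. ∎

### 4.2 FlipFlop with a single permutation

The other two variants in [18] alternate one permutation with its reversal for the entire run. The starting point of a block then depends on the block. We handle this by comparing with a block started at the minimiser, for which we assume that the components have Lipschitz Hessians.

**Theorem 3.** *Assume (A1), that $F$ is $\mu$-strongly convex, and that each $f_i$ has a $\rho$-Lipschitz Hessian. Let $\sigma\ge\max_i\|\nabla f_i(x^*)\|$, let $K\ge8\Lambda(L^2+\rho\sigma)/\mu^2$ be even, and let $\eta=\Lambda/(\mu nK)$. Alternate a permutation $\pi$ with its reversal.*

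*(a) For uniform $\pi$, $\ \mathbb E\|x_{nK}-x^*\|^2=\tilde O\big(1/(nK)^2+1/(nK^4)\big)$.*

*(b) For every $\pi$, $\ \|x_{nK}-x^*\|^2=\tilde O\big(1/(nK)^2+1/K^4\big)$.*

*Proof.* Here $T=2n$ and $\gamma(L^2+\rho\sigma)\le\mu/4$, so $\theta\le1/4$. Use the notation of Section 3 for a block started at $x^*$. Proposition 1 and Lemmas 1 and 5 use (A3) only at the starting point, so they hold with $g=0$ and $B=0$. In particular $\|z_t\|\le\gamma\sigma$.

Write the same block started at another point $y$ as $x^*+z_t+\delta_t$, where $\delta_0=y-x^*$. By (A1), $\|\delta_t-\delta_0\|\le(e^\theta-1)\|\delta_0\|\le2\theta\|\delta_0\|$. Therefore $\nabla f_i(x^*+z_t+\delta_t)-\nabla f_i(x^*+z_t)$ differs from $\nabla f_i(y)-\nabla f_i(x^*)$ by at most $(2L\theta+\rho\gamma\sigma)\|\delta_0\|$. Summing over the block and using strong convexity,
$$\|\delta_T\|\le\|\delta_0-\gamma\nabla F(y)\|+\gamma^2(2L^2+\rho\sigma)\|\delta_0\|\le(1-\gamma\mu/2)\|\delta_0\| .$$
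Iterating over the $K/2$ blocks gives
$$\|x_{nK}-x^*\|\le\frac{\|x_0-x^*\|}{nK}+\frac{2\|z_T\|}{\gamma\mu}.\tag{6}$$

For uniform $\pi$, Proposition 1 and Lemma 5 with $r=1$ give
$$\|z_T\|_{\rm rms}\le C\gamma\big(L\sigma\eta(1+\sqrt n\,\theta)+\rho\sigma^2n\eta^2\big).$$
With (6), this proves (a).

For arbitrary $\pi$, equation (1) gives $\|z_t+\eta S_t\|\le\theta\gamma\sigma$. Put $H_i=\nabla^2f_i(x^*)$. Expanding the brackets in (1) and using $S_T=0$, we obtain
$$\Big\|z_T-\eta^2\sum_{t=1}^TH_{i_t}S_{t-1}\Big\|\le\gamma^3(L^2\sigma+\rho\sigma^2).$$
Each $j\ne i$ precedes $i$ in exactly one of the two epochs. So, as in [18], the two values of $S_{t-1}$ at the visits to $i$ sum to $\sum_{j\ne i}\xi_j=-\xi_i$. Hence $\|z_T\|\le\gamma L\sigma\eta+\gamma^3(L^2\sigma+\rho\sigma^2)$, and (6) proves (b). ∎

## 5 Lower bounds

Cha, Lee and Yun [2] proved lower bounds of order $1/(nK)^2$ for arbitrary orderings. We give a short proof of a version with quadratic components. It lies within (A1)–(A3) and covers the range of $K$ in Corollary 2.

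**Theorem 4.** *Let $n$ be even, $\kappa\ge16$ and $nK\ge\kappa^2$. There is a problem on $\mathbb R^4$ with $F$ $\mu$-strongly convex, satisfying (A1)–(A3) with $\rho=0$, $B=\kappa$ and $\Delta=\sigma^2/\mu$, such that every constant step size and every ordering give*
$$F(x_{nK})-F^*\ge\frac{cL^2\sigma^2}{\mu^3n^2K^2}.$$

*Proof.* Let $\chi_i=\pm1$, with each sign used $n/2$ times. Put
$$F(y)=2\mu y_1^2+\tfrac\mu2y_2^2+\tfrac\mu2y_3^2+\tfrac L2y_4^2,\qquad f_i(y)=F(y)+\chi_i\big(\sigma y_2+\tfrac L6y_1y_2\big),$$
and start from $(0,0,\sigma/\mu,\sigma/\sqrt{\mu L})$. Assumption (A1) holds because $4\mu+L/6\le L$, and (A3) holds because $\mu\|y\|\le\|\nabla F(y)\|$.

If $\eta\le1/(\mu nK)$, then $y_3$ keeps at least a quarter of its initial value. If $\eta\ge2/L$, then $|y_4|$ never decreases. In both cases the error is at least $c\sigma^2/\mu$, which suffices.

Otherwise, $\beta=\eta\mu<1/8$ and $\epsilon=\eta L/6<1/3$. In the coordinates $(u,v)=\frac L{6\sigma}(y_1,y_2)$, a step with sign $\chi$ is
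$$u'=(1-4\beta)u-\epsilon\chi v,\qquad v'=(1-\beta)v-\epsilon\chi(1+u).$$
Let $V=1-(1+u)^2+v^2$, which is initially zero. Direct expansion gives
$$V'=(1-4\beta-\epsilon^2)V+\epsilon^2+4\beta(1-4\beta)u^2+(2\beta+\beta^2)v^2+2\epsilon\beta\chi v(1-3u).$$
The last term has absolute value at most $\beta(\epsilon^2+2v^2+u^2)$. For either sign, therefore,
$$V'\ge(1-4\beta-\epsilon^2)V+(1-\beta)\epsilon^2 .$$
Since $\beta nK>1$ and $\epsilon^2/(4\beta)\ge\kappa^2/(144nK)$, the final value satisfies
$$V\ge\frac{\epsilon^2}{2(4\beta+\epsilon^2)}\ge\frac{c\kappa^2}{nK}.$$
On the other hand $V\le2|u|+v^2$, and $\kappa^2\le nK$. Hence $\|(u,v)\|\ge c\kappa^2/(nK)$. The theorem follows from $F\ge\frac\mu2(6\sigma/L)^2(u^2+v^2)$. ∎

Thus the term $L^2\sigma^2\Lambda^2/(\mu^3n^2K^2)$ in Theorem 2(a) is optimal up to the factor $\Lambda^2$, even among orderings chosen with full knowledge of the functions. The extra term in Corollary 1 is also necessary, so reversal alone is suboptimal when $K$ is well below $n^{1/3}$.

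**Proposition 2.** *For even $n$ and $K$ there is a strongly convex quadratic problem, with $L,\mu,\sigma,\Delta$ absolute constants and $B=0$, on which FlipFlop has expected error at least $c/(nK^5)$ for every constant step size.*

The proof is in Appendix A.

## 6 Conclusion

When the objective has a Lipschitz Hessian, the dependence between randomly labelled epochs affects SGD, to leading order, through one linear statistic. Reversal cancels its first-order part, which extends the FlipFlop rates beyond quadratics. Antithetic keys of logarithmic order cancel enough of it to reach the optimal rate, so gradients are not needed to choose the ordering.

The results concern a constant step size and at least of order $\kappa$ epochs. Unlike those for GraB, they use the continuity of the Hessian. The block length $16r^3$ is too large for practical use, and it would be useful to determine the shortest antithetic key of each order. We have not proved a lower bound for Theorem 2(b).

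## A Lower bound for FlipFlop

*Proof of Proposition 2.* With balanced signs $\chi_i$, take
$$f_i(y)=\tfrac12y_1^2+\chi_iy_1+\tfrac12y_2^2+2y_3^2,$$
and start from $(0,1,1)$. If $\eta\le1/(nK)$ or $\eta\ge1/2$, the second or third coordinate leaves a constant error. Otherwise put $q=1-\eta$ and $h=\min(1,\eta n)$, so that $h\ge1/K$ and $h/\eta\ge2$.

A block with first permutation $\pi$ maps $y_1$ to
$$q^{2n}y_1-\eta\sum_jw_j\chi_{\pi(j)},\qquad w_j=q^{2n-j}+q^{j-1}.$$
The added term has mean zero and variance $\eta^2\frac n{n-1}\sum_j(w_j-\bar w)^2$, where $\bar w$ is the mean of the $w_j$.

For $1\le j\le h/(2\eta)$ we have $q^{j-1}\ge1/2$ and $q^{2(n-j)}\le e^{-h}$. Hence
$$w_j-w_{j+1}=\eta q^{j-1}\big(1-q^{2(n-j)}\big)\ge\eta h/4 .$$
At least $\max(2,h/(2\eta))$ of the $w_j$ are thus separated by gaps of at least $\eta h/4$. It follows that $\sum_j(w_j-\bar w)^2\ge c(h/\eta)^3(\eta h)^2$, so each block adds variance at least $c\eta h^5$.

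Moreover, $\sum_{b<K/2}q^{4nb}\ge c/h$. This is immediate if $h=1$, and otherwise follows from $q^{4n}\ge e^{-8h}$ and $hK\ge1$. Since the blocks are independent, the final iterate satisfies $\mathbb Ey_1^2\ge c\eta h^4\ge c/(nK^5)$. ∎
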